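# How a single dilation yields the boundary term in Occam's razor

Claude

*Autonomous unpublished manuscript*

The Fisher Information Approximation splits the log evidence for a statistical model into a measure of fit and a sum of complexity penalties. Piasini et al. (2025) found an additional penalty that arises when the best-fitting parameter lies on or near a boundary. Here we give a short, self-contained proof of their formula in their setting: a compact parameter space with a locally flat boundary, a smooth likelihood with a well-separated maximum, positive-definite observed information, and a prior that is smooth and positive at the maximum. The proof bounds the Taylor error by the approximating Gaussian integrand at a quarter of the sample size, and then restores the sample size by a dilation. It does not distinguish interior from boundary maxima. For $N$ observations it gives a relative error $O(N^{-1/2})$, uniformly over problems that share the same dimension and regularity bounds, however small the likelihood gradient or the distance to the boundary.

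## Introduction

Bayesian model selection penalizes a flexible model because it averages the likelihood over all of the model's parameter values. Balasubramanian (1997) expressed this penalty in terms of the model's dimensionality, volume and shape, for a maximum-likelihood point in the interior of the parameter space. Piasini et al. (2021, 2025) allowed that point to reach a flat boundary and obtained a fourth term. This extended Fisher Information Approximation (FIA) is the main mathematical result of their study of human decision-making (Piasini et al., 2025, Equations A33–A38). Their derivation discards the higher terms of a Taylor series without estimating them, and then carries the integration domain through several changes of coordinates.

Rigorous treatments of such integrals belong to the theory of Laplace's method (Breitung, 1994; Wong, 2001), whose boundary forms have long been used in statistics (Erkanli, 1994; Hsiao, 1997). Kolokoltsov and Łapiński (2015) give error bounds for interior maxima and, separately, for boundary maxima whose gradient is bounded away from zero. Katsevich and Katsevich (2025) treat nonzero gradients in high dimensions, and Ievlev (2026) treats very general geometries by supplying a suitable rescaling on each piece. The transition between interior and boundary behavior has also been studied, in one dimension by Bleistein (1966), and for posterior probabilities of half-spaces by Dudley and Haughton (2002), who use an approximation based on the likelihood ratio.

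The usual proofs divide into cases because the posterior changes shape. Its width normal to the boundary is of order $N^{-1/2}$ when the gradient vanishes, and of order $N^{-1}$ when the gradient is of order one. Our aim was to prove the extended FIA without determining this width. We do so by comparing the approximating integral with itself at a smaller sample size. The comparison uses a dilation argument familiar from the geometry of log-concave functions (see, e.g., Klartag & Milman, 2005). The other estimates are standard in Laplace's method. The formula is due to Piasini et al., and our contribution is the way these tools are combined to prove it.

## Results

### The extended FIA stated as a theorem

Consider a model $\mathcal M$ with parameter space $\Theta\subset\mathbb R^d$, $d\ge1$, and prior density $w$. For a set $X$ of $N\ge1$ observations, write

$$
f(\vartheta)=-\frac1N\ln p(X|\vartheta),\qquad p(X|\mathcal M)=\int_\Theta w(\vartheta)\,e^{-Nf(\vartheta)}\,d\vartheta .
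$$

Let $\hat\vartheta$ minimize $f$ on $\Theta$. Let $l=\nabla f(\hat\vartheta)$ be the gradient there and $h=\nabla^2f(\hat\vartheta)$ the observed Fisher information. We assume the following, for some constants $r,\epsilon>0$ and $A\ge1$.

- **(H1) Flat boundary.** $\Theta$ is compact. Within the closed ball of radius $r$ about $\hat\vartheta$, it coincides with a half-space $\{D\cdot\vartheta+c\ge0\}$, where $|D|=1$. We call this part $U$.
- **(H2) Smoothness.** $f$ is continuous on $\Theta$ and $C^3$ on $U$. Its derivatives of orders one to three have operator norm at most $A$ on $U$, and the eigenvalues of $h$ are at least $1/A$.
- **(H3) Separation.** At every other local minimum of $f$ on $\Theta$, the value of $f$ is at least $f(\hat\vartheta)+\epsilon$.
- **(H4) Prior.** $w(\hat\vartheta)\ge1/A$, and $|w(\vartheta)/w(\hat\vartheta)-1|\le A|\vartheta-\hat\vartheta|$ on $U$.

Put $\Delta=h^{-1}$ and $\|v\|_\Delta=\sqrt{v^\top\Delta v}$. With $\delta=D\cdot\hat\vartheta+c\ge0$, define

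$$
s=\sqrt{\frac N2}\,\|l\|_\Delta,\qquad m=\sqrt{\frac N2}\,\frac{\delta}{\|D\|_\Delta},\qquad B=\ln2-\ln\!\left[e^{s^2}\operatorname{erfc}(s-m)\right],
$$

where $\operatorname{erfc}(y)=2\pi^{-1/2}\int_y^\infty e^{-z^2}dz$.

**Theorem.** *Under (H1)–(H4), there is a constant $C$, depending only on $d,r,\epsilon,A$, such that*

$$
p(X|\mathcal M)=p(X|\hat\vartheta)\,w(\hat\vartheta)\,\frac{(2\pi/N)^{d/2}}{\sqrt{\det h}}\;e^{-B}\,(1+E),\qquad |E|\le\frac C{\sqrt N}. \tag{1}
$$

*In particular, if $w$ is the Jeffreys prior $w\propto\sqrt{\det g}$, with $g$ the expected Fisher information, then for $N\ge4C^2$*

$$
-\ln p(X|\mathcal M)=-\ln p(X|\hat\vartheta)+\frac d2\ln\frac N{2\pi}+\ln\int_\Theta\sqrt{\det g}\;d\vartheta+\frac12\ln\frac{\det h}{\det g(\hat\vartheta)}+B+E', \tag{2}
$$

*with $|E'|\le2C/\sqrt N$.*

**Corollary.** *Under the same hypotheses, at least one of $s$ and $m$ is zero, and:*

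1. *If $s=0$, then $0\le B\le e^{-m^2}$.*
2. *If $m=0$, then $B=\ln2+2s/\sqrt\pi+O(s^2)$ as $s\to0$.*
3. *If $m=0$ and $s\ge1$, then*

$$
0\;\le\;B-\left(\frac12\ln\frac N{2\pi}+\ln\big[2\pi\|l\|_\Delta\big]\right)\;\le\;\frac{2}{N\|l\|_\Delta^2}.
$$

Equation 2 is Equations A33–A34 of Piasini et al. (2025), with an error bound added and with the sign of the likelihood term corrected to agree with their section A.6. The corollary gives the limiting forms in their Equations A35–A38.

The hypotheses are those of their sections A.2.1 and A.2.3, with the constants named. We read their conditions on minima as referring to the negative log likelihood. Since a half-space is not compact, we impose their linear constraint near $\hat\vartheta$. The Jeffreys prior satisfies (H4) because they take $g$ to be smooth, and positive definite at $\hat\vartheta$. Every problem meeting their assumptions therefore satisfies (H1)–(H4) for some $r,\epsilon,A$. The theorem also allows $f$ and $\hat\vartheta$ to vary with $N$ and with the data, provided the same constants apply.

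### A smaller sample size absorbs the Taylor error

Let $q(u)=l\cdot u+\frac12u^\top hu$ be the quadratic approximation to $f(\hat\vartheta+u)-f(\hat\vartheta)$, and let $G(t)$ be the integral of $e^{-tq}$ over the half-space. Optimality of $\hat\vartheta$ makes the linear part of $q$ nonnegative on the half-space, so the Taylor error can be measured by $q$ itself. As a result, the true and approximate integrands differ near $\hat\vartheta$ by at most a constant times $N^{-1/2}e^{-Nq/4}$.

This bound integrates to $N^{-1/2}G(N/4)$. Shrinking the half-space by a factor of four toward $\hat\vartheta$ shows that $G(N/4)\le4^dG(N)$. The relative error is thus controlled before $G(N)$ has been evaluated, and the evaluation is a one-dimensional integral. Methods sections A.1–A.3 contain the complete proof.

### One estimate replaces the case analysis

The shortest earlier rigorous route that we know is to rescale and apply dominated convergence. For a fixed $f$, it takes three limits: an interior maximum, a stationary boundary maximum, and a nonstationary boundary maximum. The last needs a different scaling in the normal direction. Its limit must then be matched to Equation 1, using the asymptotics of $\operatorname{erfc}$ and an identity between the full and tangential Hessian determinants. These three limits give no error rate, and they omit the range in which $s$ or $m$ stays of order one, where the full expression for $B$ matters.

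The closest quantitative argument that we know is that of Kolokoltsov and Łapiński (2015). It proves a one-dimensional endpoint theorem and an interior theorem, each with an $N$-dependent neighborhood and five error terms. It then combines them along a curve of slice-wise maximizers. The resulting boundary estimate diverges as the gradient tends to zero.

The proof below uses one fixed neighborhood, one pointwise inequality and one tail bound for all positions of $\hat\vartheta$. It needs no adapted coordinates, no slicing and no asymptotics of special functions.

## Discussion

The proof separates the accuracy of the FIA from its closed form. Accuracy comes from convexity: the approximating exponent is convex, and it is minimized at $\hat\vartheta$ over a convex set. Flatness of the boundary is what reduces the resulting Gaussian integral to one dimension and produces the error function.

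The uniform bound also supports a choice made by Piasini et al. (2025), who analyzed their data with the full expression for $B$ instead of its large-$s$ form. Under common regularity bounds, the full expression keeps its order of accuracy as the maximum-likelihood point reaches the boundary and the gradient starts to grow. We have not optimized $C$, so the theorem does not certify numerical accuracy at their sample size of $N=10$, and it has no bearing on their behavioral findings. Supplementary sections B.1 and B.2 show that the rate is optimal under (H1)–(H4), and that the same argument gives the classical formula for a flat boundary with nonzero gradient.

## Appendix A: Methods

### A.1 Set-up and preliminaries

Translate the parameter so that $\hat\vartheta=0$. The half-space becomes $K=\{u:D\cdot u\ge-\delta\}$, and $U=\{u\in K:|u|\le r\}$. The hypotheses remain true when $r$ is decreased, so we assume $r\le A^{-2}$. We write $a\lesssim b$ when $a\le C'b$ for a constant $C'$ depending only on $d,r,\epsilon,A$. Define

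$$
\varphi(u)=f(u)-f(0),\qquad W(u)=\frac{w(u)}{w(0)},\qquad q(u)=l\cdot u+\tfrac12u^\top hu,
$$

$$
Z=\int_\Theta We^{-N\varphi}\,du,\qquad G(t)=\int_Ke^{-tq}\,du\quad(t>0).
$$

Then $p(X|\mathcal M)=p(X|\hat\vartheta)\,w(\hat\vartheta)\,Z$. We need three facts.

**Optimality.** If $u\in K$, then $tu\in U$ and $\varphi(tu)\ge0$ for small $t>0$. Differentiating at $t=0$, and then using (H2), gives

$$
l\cdot u\ge0\quad\text{and}\quad|u|^2\le2A\,q(u)\qquad(u\in K). \tag{A1}
$$

**Taylor's theorem.** The set $U$ is convex, so (H2) and (A1) give

$$
|\varphi(u)-q(u)|\le\frac A6|u|^3\le\frac{A^2}3|u|\,q(u)\le\frac12q(u)\qquad(u\in U). \tag{A2}
$$

**Dilation.** For $0<\lambda\le1$ we have $\lambda K\subset K$ and $q(\lambda u)\le\lambda q(u)$. Hence

$$
G(N)\ge\int_{\lambda K}e^{-Nq(u)}du=\lambda^d\int_Ke^{-Nq(\lambda u)}du\ge\lambda^d\,G(\lambda N). \tag{A3}
$$

### A.2 Bounding the error

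**Near the maximum.** Write $x=Nq(u)\ge0$, and let $\mathbf 1_UWe^{-N\varphi}$ be zero outside $U$. For every $u\in K$,

$$
\left|\mathbf 1_UWe^{-N\varphi}-e^{-x}\right|\;\lesssim\;|u|\,(1+x)\,e^{-x/2}\;\lesssim\;N^{-1/2}e^{-x/4}. \tag{A4}
$$

To check the first inequality on $U$, note that both $N\varphi$ and $x$ are at least $x/2$, by (A2). The mean value theorem, (H4) and (A2) then bound the left side by

$$
|W-1|\,e^{-N\varphi}+N|\varphi-q|\,e^{-x/2}\le\left(A+\tfrac13A^2x\right)|u|\,e^{-x/2}.
$$

Outside $U$, the left side is $e^{-x}\le(|u|/r)\,e^{-x}$. The second inequality in (A4) holds because $|u|\le\sqrt{2Ax/N}$, by (A1), and $\sqrt x\,(1+x)\,e^{-x/4}$ is bounded.

Integrate (A4) over $K$ and apply (A3) with $\lambda=1/4$:

$$
\left|\int_UWe^{-N\varphi}du-G(N)\right|\lesssim N^{-1/2}G(N/4)\le4^dN^{-1/2}G(N). \tag{A5}
$$

**Away from the maximum.** If $\Theta\ne U$, let $v$ minimize $\varphi$ on the compact set $\{u\in\Theta:|u|\ge r\}$. If $|v|=r$, then $\varphi(v)\ge r^2/(4A)$ by (A1) and (A2). Otherwise $v$ is a local minimum on $\Theta$, and $\varphi(v)\ge\epsilon$ by (H3). So $\varphi\ge\eta:=\min\{\epsilon,\,r^2/(4A)\}$ on $\Theta\setminus U$.

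The set $K$ contains half of the unit ball, on which $q\le2A$, so $G(1)\gtrsim1$. Taking $\lambda=1/N$ in (A3) gives $G(N)\gtrsim N^{-d}$. Since $\int_\Theta W=1/w(0)\le A$,

$$
\int_{\Theta\setminus U}We^{-N\varphi}du\le Ae^{-\eta N}\lesssim N^{-d-1/2}\lesssim N^{-1/2}G(N).
$$

Together with (A5), this gives

$$
\left|\frac Z{G(N)}-1\right|\le\frac C{\sqrt N}. \tag{A6}
$$

### A.3 Evaluating the penalty

The half-space $K$ contains $\pm v$ for every $v\perp D$, as well as $D$ and $-\delta D$. Applying $l\cdot u\ge0$ to these vectors gives

$$
l=\kappa D,\qquad\kappa\ge0,\qquad\kappa\delta=0. \tag{A7}
$$

Let $Y$ be a centered Gaussian vector with covariance $\Delta/N$. By the formula for its density,

$$
G(N)=\frac{(2\pi/N)^{d/2}}{\sqrt{\det h}}\;\mathbb E\!\left[e^{-N\kappa\,D\cdot Y}\,\mathbf 1\{D\cdot Y\ge-\delta\}\right].
$$

Only the scalar $D\cdot Y$ appears, and it has variance $\|D\|_\Delta^2/N$. Write $D\cdot Y=\sqrt{2/N}\,\|D\|_\Delta\,z$, so that $z$ has density $e^{-z^2}/\sqrt\pi$. The exponent becomes $-2sz$ and the constraint becomes $z\ge-m$. The expectation is therefore

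$$
\frac1{\sqrt\pi}\int_{-m}^\infty e^{-z^2-2sz}\,dz=\frac12e^{s^2}\operatorname{erfc}(s-m)=e^{-B}. \tag{A8}
$$

With (A6), this proves Equation 1. Equation 2 follows by substituting $w(\hat\vartheta)=\sqrt{\det g(\hat\vartheta)}\big/\int_\Theta\sqrt{\det g}$ and taking logarithms, since $|\ln(1+E)|\le2|E|$ for $|E|\le1/2$. ∎

### A.4 Limiting forms of the penalty

We now prove the corollary. Equation A7 gives $sm=0$. We use (A8) and the inequality $-\ln(1-y)\le2y$ for $0\le y\le1/2$.

**Interior.** If $s=0$, then $e^{-B}=1-y$, where

$$
0\le y=\frac1{\sqrt\pi}\int_0^\infty e^{-(z+m)^2}dz\le\tfrac12e^{-m^2}.
$$

Hence $0\le B\le e^{-m^2}$.

**Boundary, small gradient.** If $m=0$, insert $e^{-2sz}=1-2sz+O(s^2z^2)$, valid for $z\ge0$, into (A8). This gives $e^{-B}=\frac12-s/\sqrt\pi+O(s^2)$, and the second statement follows by taking logarithms.

**Boundary, large gradient.** If $m=0$ and $s>0$, insert $1-z^2\le e^{-z^2}\le1$ into (A8). This gives

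$$
1-\frac1{2s^2}\le2\sqrt\pi\,s\,e^{-B}\le1. \tag{A9}
$$

For $s\ge1$ it follows that $0\le B-\ln(2\sqrt\pi\,s)\le s^{-2}$. This is the third statement, because $2\sqrt\pi\,s=\sqrt{N/(2\pi)}\cdot2\pi\|l\|_\Delta$. ∎

## Appendix B: Supplementary information

Neither of the following remarks is used in the proof above.

### B.1 Sharpness of the error rate

Take a Gaussian model with unit variance and mean $\vartheta\in[0,1]$, the prior $w(\vartheta)=\frac23(1+\vartheta)$, and data with sample mean zero. Then $\varphi(u)=u^2/2$, and (H1)–(H4) hold with $r=\epsilon=1$ and $A=2$. Here $G(N)=\sqrt{\pi/(2N)}$, while

$$
Z=\int_0^1(1+u)\,e^{-Nu^2/2}du=G(N)+\frac1N+O(e^{-N/2}).
$$

Thus $\sqrt N\,E\to\sqrt{2/\pi}$, and the rate in Equation 1 cannot be improved under (H1)–(H4).

### B.2 The classical formula for a nonzero gradient

Suppose that $|l|\ge1/A$. Keep (H1)–(H4), but require the lower eigenvalue bound only for the restriction $h_T$ of the quadratic form $h$ to $D^\perp$. The relations $l\cdot u\ge0$ and (A7) still hold, since they do not involve $h$. In particular, $\delta=0$.

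Let $P$ be the orthogonal projection onto $D^\perp$, and define $q$ using $h'=PhP+DD^\top$ in place of $h$. The eigenvalues of $h'$ lie in $[1/A,A]$, so (A1) and (A3) hold. On $K$ we have $0\le D\cdot u\le A\,q(u)$, and therefore

$$
\left|u^\top(h-h')u\right|=(D\cdot u)\left|2D^\top hPu+(D^\top hD-1)\,D\cdot u\right|\lesssim|u|\,q(u).
$$

Hence $|\varphi-q|\lesssim|u|\,q$ on $U$, and $|\varphi-q|\le q/2$ after decreasing $r$. These are the only consequences of (A2) that the proof uses, so Equation 1 holds with $h'$ in place of $h$. Now $\det h'=\det h_T$ (equal to 1 if $d=1$) and $s=\sqrt{N/2}\,|l|$. Equation A9 then gives the classical formula (Kolokoltsov & Łapiński, 2015; Wong, 2001):

$$
p(X|\mathcal M)=p(X|\hat\vartheta)\,w(\hat\vartheta)\,\frac{(2\pi/N)^{(d-1)/2}}{N\,|l|\,\sqrt{\det h_T}}\left(1+O(N^{-1/2})\right).
$$
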